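# Random Graphs as the Baseline for Community Structure at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traag, Krings and Van Dooren introduced significance to compare a partition with what can be found in a random graph. They conjectured from simulations that its maximum in a random graph is about $n\log n$. We determine this maximum at every density and every sublinear scale. For communities of at least $k=o(n)$ nodes it is $(n-\kappa+o(n))\log(n/k)$, where $\kappa$ is the number of connected components. The conjecture therefore holds precisely when the average degree diverges. We also obtain the probability of exceeding this baseline, a bound on its standard error, and the same baseline for heterogeneous degrees. We then show that the baseline owes little to randomness. Every graph with average degree much larger than $\log(n/k)$ reaches at least $8/9$ of it. At fine scales in sparse graphs, every such graph reaches all of it. There, random graphs have asymptotically the least community structure of all graphs, as measured by significance.

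## I. Introduction

Community detection returns a partition for any network, even one generated without communities [1,2]. To interpret a partition, we need to know how good a partition chance alone would have supplied. This depends on scale, since there are many more ways to split a network into small groups than into large ones.

We compare a simple graph $G$ on $n$ nodes with the Erdős–Rényi graph $\mathcal G(n,p)$. In applications $p$ is the density of $G$. Taking complements, we may assume $0<p\le 1/2$, and we write $d=np$. A set $C$ of nodes has $M_C=\binom{|C|}{2}$ pairs, $e(C)$ edges and density $p_C=e(C)/M_C$. Traag, Krings and Van Dooren [3] defined the significance of a partition $\sigma$ as

$$\mathcal S(\sigma)=\sum_{C\in\sigma}s(C),\qquad s(C)=M_C\,D(p_C\parallel p),\tag{1}$$

where $D(q\parallel p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, and $s(C)=0$ for a single node. They argued that the relevant probability is that of *finding* a good partition in a random graph. They conjectured that the maximum significance of a random graph grows as $n\log n$. They left open the proof, the standard error and the effect of degrees, which a hypothesis test would require.

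Related questions have been studied for other objectives. The maximum modularity of a random graph is known up to constant factors [4]. So is a lower bound for all graphs with suitable degrees [5]. For a fixed number of groups and large degree, optimal cuts are described by Potts spin glasses [6,7]. For many groups, first-moment and greedy bounds are given in [8]. For constant $p$, Bollobás's theorem on the chromatic number [9] already yields a partition of significance $(1-o(1))n\log n$. Discrepancy theory [10,11] shows that every graph has sets with unusually many or few edges, but its bounds lose constant factors.

We ask two questions. How much significance does a random graph have at a given scale? Can any graph have less?

## II. Results

Let $\mathcal S_k(G)$ be the maximum significance over partitions in which every community is a single node or has at least $k$ nodes. Thus $\mathcal S_1$ is the unrestricted maximum. We write

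$$K=n/k,\qquad \lambda=\log K .$$

Asymptotic statements concern $n\to\infty$ with $k=o(n)$, and $k$ and $p$ may depend on $n$. We write "whp" for "with probability tending to one".

### A. The cost of the search

We start with a bound that holds for every $n$. It is a union bound of the kind familiar from description length methods [12]. Define the cost of a partition as

$$\mathcal L(\sigma)=\sum_{C\in\sigma,\ |C|\ge2}\left[\log\binom{n}{|C|}+4\log|C|\right].$$

**Theorem 1.** *In $\mathcal G(n,p)$, for every $t\ge0$,*

$$\Pr\big(\mathcal S(\sigma)\ge\mathcal L(\sigma)+t\text{ for some }\sigma\big)\le 2e^{-t}.$$

*Proof.* If $X$ is binomial with parameters $M$ and $p$, then

$$\Pr(X=j)\,e^{MD(j/M\parallel p)}=\binom Mj\Big(\frac jM\Big)^j\Big(1-\frac jM\Big)^{M-j}\in\Big[\frac1{M+1},1\Big].\tag{2}$$

Hence $\mathbb E e^{s(C)}\le M_C+1\le|C|^2/2$ for $|C|\ge2$. Disjoint communities are independent, so

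$$\sum_\sigma\mathbb E e^{\mathcal S(\sigma)-\mathcal L(\sigma)}\le\prod_{|C|\ge2}\Big(1+\frac{1}{2|C|^2\binom n{|C|}}\Big)\le\exp\sum_{j\ge2}\frac1{2j^2}<2 .$$

Markov's inequality completes the proof. ∎

So $2e^{\mathcal L(\sigma)-\mathcal S(\sigma)}$ is a valid $p$-value, however $\sigma$ was found. Since $\log\binom nj+4\log j\le j(\log(n/j)+3)$, we also obtain

$$\Pr\big(\mathcal S_k\ge n(\lambda+3)+t\big)\le2e^{-t}.\tag{3}$$

### B. Random graphs

Our first main result is that, when the degree diverges, a random graph realises this entire bound at every scale. The proofs of Theorems 2–4 are in the Methods.

**Theorem 2.** *Let $c/n\le p\le1/2$ for a constant $c>0$, and let $k=o(n)$. Let $G$ be drawn from $\mathcal G(n,p)$, or uniformly from the graphs with exactly $p\binom n2$ edges. If $\kappa$ is its number of connected components, then whp*

$$\mathcal S_k(G)=\big(n-\kappa+o(n)\big)\log\frac nk .$$

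If $d\to\infty$ then $\kappa=o(n)$ whp, and $k=1$ gives the conjecture of [3]. By (3), the same asymptotics hold for the mean. If $d$ is constant, then $\kappa/n$ tends to $\sum_{j\ge1}j^{j-2}d^{j-1}e^{-jd}/j!>0$, and the conjecture needs this correction.

Theorem 2 also shows that the test in Theorem 1 is sharp. When $d\to\infty$, it fails at every scale $k=o(n)$ if $\mathcal L$ is multiplied by any constant less than one.

The next result gives the probability of finding a partition that exceeds the baseline, and bounds the standard error.

**Theorem 3.** *In $\mathcal G(n,p)$, with $p$ and $k$ as in Theorem 2, we have $\operatorname{Var}\mathcal S_k=O(n\lambda\log^2n)$. If $d\to\infty$, then for every fixed $z>1$,*

$$\Pr(\mathcal S_k\ge z\,n\lambda)=\exp\big(-(z-1+o(1))\,n\lambda\big).$$

The estimate $e^{-\mathcal S}$ used in [3] should thus be multiplied by $(n/k)^n$, to leading exponential order.

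The dependence on scale matters even in simple cases. Take two disjoint copies of $\mathcal G(n/2,2p)$ with $1\ll d\ll\log n$. The true partition has $\mathcal S=\Theta(nd)$ and $\mathcal L=O(n)$, so Theorem 1 declares it highly significant. Yet it lies far below $n\log n$. It is also far from maximising $\mathcal S$, because Proposition 1 below supplies a fine partition of significance $(1-o(1))n\log n$.

### C. Arbitrary graphs

One might expect a carefully designed graph to avoid the communities that chance creates. Our second main result shows that this is impossible.

**Theorem 4.** *Let $p\le1/2$, $k=o(n)$ and $d/\lambda\to\infty$. Then every graph $G$ on $n$ nodes satisfies*

$$\mathcal S_k(G)\ge\Big(\frac89-o(1)\Big)\,n\log\frac nk .$$

*If in addition $p\to0$ and $kp=o(\lambda)$, then every graph satisfies*

$$\mathcal S_k(G)\ge(1-o(1))\,n\log\frac nk .$$

Nothing is assumed about $G$, not even that its density is $p$. In particular, whenever $\log n\ll d\ll n$, Theorems 2 and 4 give

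$$\min_G\ \max_\sigma\ \mathcal S(\sigma)=(1+o(1))\,n\log n ,$$

where $G$ ranges over all graphs of density $p$. Almost all such graphs attain the minimum asymptotically.

Some condition on the degree is necessary. Take a complete bipartite graph with $a\le n/2$ nodes on one side, and let $p$ be its density. A community $C$ containing $a_C$ of these nodes has $e(C)\le a_C|C|$ and $p_C/p\le2n/|C|$. Inequality (5) below gives $s(C)\le a_Cn+2pM_C$, so $\mathcal S_1\le2nd$. This is $o(n\lambda)$ when $d=o(\lambda)$.

### D. Heterogeneous degrees

Suppose the null model has independent edges with probabilities $0<p_{ij}<1$. In the definition of $s(C)$, replace $p$ by the average $\bar p_C$ of $p_{ij}$ over the pairs in $C$.

**Theorem 5.** *Theorem 1 holds for every such null model. Suppose further that $p_{ij}=p\omega_i\omega_j/(1+p\omega_i\omega_j)$, with $p\to0$ and $np\to\infty$. Suppose the weights $\omega_i$ are positive integers whose empirical distribution converges to a probability distribution, such as a power law. Then whp $\mathcal S_k=(1+o(1))n\lambda$ for $k=o(n)$.*

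*Proof.* The function $j\mapsto\exp(M_CD(j/M_C\parallel\bar p_C))$ is convex. By Hoeffding's comparison theorem [13], its expectation at $j=e(C)$ is at most its expectation under the binomial law with the same mean. The proof of Theorem 1 then applies unchanged, and (3) follows.

For the lower bound, finitely many weight classes, each of size $\Theta(n)$, cover all but $\epsilon n$ nodes. Each class induces an Erdős–Rényi graph of diverging degree. Apply Theorem 2 to each class, add the results, and let $\epsilon\to0$. ∎

## III. Discussion

The baseline for significance at scale $k$ is $n\log(n/k)$, which is essentially the cost of naming the partition. Only the excess over this cost is evidence of structure. For sparse graphs of diverging degree, at fine scales, the baseline is also a floor for all graphs once $d\gg\lambda$. Convergence may be slow, so for a network of moderate size one should use Theorem 1 directly.

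We have not closed the gap between $8/9$ and $1$ for dense graphs and coarse scales. The constant $8/9$ is the square of the ratio $2\sqrt2/3$ that Gamarnik and Li [14] obtained for a greedy search for large submatrices of a Gaussian matrix. That ratio is optimal for online algorithms [15]. Our proof shows that such a search can be carried out in any graph that does not already contain a more significant community. Reaching $1$ would probably require a different kind of argument. The limiting distribution of $\mathcal S_k$ also remains open.

## IV. Methods

### A. Tools

We use the following elementary estimates for $p\le1/2$:

$$D(q\parallel p)\ge\frac{(q-p)^2}{2\max(p,q)},\tag{4}$$

$$q\log\frac qp-q\le D(q\parallel p)\le q\log\frac qp+2p,\tag{5}$$

$$D(q\parallel p)=(1+o(1))\frac{(q-p)^2}{2p(1-p)}\quad\text{if }q-p=o(p).\tag{6}$$

By convexity, a partition with $E$ internal edges among $N$ internal pairs has significance at least $N\,D(E/N\parallel p)$.

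Besides standard inequalities, we need three published results.

**Kolmogorov's exponential bounds** [16, Theorem 5.2.2]. Let $X$ be a sum of independent centred variables bounded by $1$ in absolute value, with variance $\nu$. If $T>0$, $T^2/\nu\to\infty$ and $T=o(\nu)$, then $\Pr(X\ge T)=\exp(-(1+o(1))T^2/2\nu)$.

**Talagrand's inequality**, in the form of Klein and Rio [17]. Let $Z=\max_f\sum_if_i(\xi_i)$ over a finite family, where the $\xi_i$ are independent and each $f_i(\xi_i)$ is centred and bounded by $1$ in absolute value. Let $\nu$ bound the variance of each of the sums. For an absolute constant $c_0>0$ and all $t>0$,

$$\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\Big(-\frac{c_0t^2}{\nu+\mathbb EZ+t}\Big).$$

**The Janzer–Sudakov–Tomon theorem** [18, Theorem 1.2]. For each $\rho>1$ there is a constant $B>0$ such that the following holds for all large $d_0$. If $d_0\le N^{1-1/\rho}$, every graph on $N$ nodes with average degree at least $d_0$ contains a nonempty set $C$ with

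$$|C|\le Nd_0^{-\rho/(\rho-1)}(\log d_0)^B\quad\text{and}\quad e(C)\ge\rho|C|.$$

The first lemma turns a small probability into a large one, an idea going back to Frieze [19].

**Lemma 1.** *Let $Z$ and $\nu$ be as in Talagrand's inequality, let $T>0$, and suppose $I=T^2/(\nu+T)\to\infty$. If $\Pr(Z\ge T)\ge e^{-o(I)}$, then $\Pr(Z\le(1-\delta)T)\le e^{-\Omega(I)}$ for every fixed $\delta\in(0,1)$.*

*Proof.* If $\mathbb EZ\le(1-\delta/2)T$, the inequality with $t=\delta T/2$ gives $\Pr(Z\ge T)\le e^{-\Omega(I)}$, a contradiction. So $t=\mathbb EZ-(1-\delta)T$ is at least $\frac\delta2\max(T,\mathbb EZ)$. Apply the inequality with this $t$. ∎

**Lemma 2.** *Let $\max(k,2)\le k'\le n$. Suppose $G$ has disjoint sets of at most $k'$ nodes each, containing at least $E$ edges in total. Then*

$$\mathcal S_k(G)\ge E\log\frac{E}{5nk'p}.$$

*Proof.* Add the remaining nodes as singletons, and merge sets greedily into communities with between $k'$ and $3k'$ nodes. There are $N\le\frac32nk'$ internal pairs and $E'\ge E$ internal edges. Convexity and (5) give

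$$\mathcal S_k\ge E'\Big(\log\frac{E'}{Np}-1\Big)\ge E'\log\frac{E'}{5nk'p}.$$

The last expression is increasing in $E'$ wherever it is positive. ∎

For the lower bounds we may increase $k$ by a factor $K^{o(1)}$. This can only decrease $\mathcal S_k$, and it changes $\lambda$ by a factor $1+o(1)$. First replace $k$ by $\max(k,\lceil\lambda\rceil)$. Along a subsequence, $kp/\lambda$ then either tends to zero or is bounded away from zero. In the latter case, multiply $k$ by $\lceil\lambda\rceil$. It therefore suffices to treat two cases:

- *sparse scales*, where $k\ge\lambda$ and $kp/\lambda\to0$;
- *dense scales*, where $kp/\lambda\to\infty$.

If initially $p\to0$ and $kp=o(\lambda)$, this reduction leads to a sparse scale.

### B. Sparse scales

**Proposition 1.** *Consider a sparse scale with $d\to\infty$, and fix $0<\epsilon<1/10$. If every set of at least $\epsilon n$ nodes of $G$ has density at least $p/2$, then $\mathcal S_k(G)\ge(1-O(\epsilon))n\lambda$ for large $n$.*

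*Proof.* We find $\rho$ and $k'\ge k$ such that

$$\log\frac{\rho}{k'p}\to\infty,\qquad \rho\log\frac{\rho}{k'p}\ge(1-O(\epsilon))\lambda,\tag{7}$$

and such that every set $U$ of $N\ge2\epsilon n$ nodes contains a nonempty $C$ with $|C|\le k'$ and $e(C)\ge\rho|C|$. Removing such sets repeatedly collects at least $(1-2\epsilon)\rho n$ edges. Lemma 2 then finishes the proof.

Passing to a subsequence, write $kp=K^{-\beta+o(1)}$. Then $0\le\beta\le1$ and $d=K^{1-\beta+o(1)}$. The average degree within $U$ is $\Omega(d)$.

*Case $\beta=1$.* Since $d\to\infty$, the set $U$ contains a star with $\lceil1/\epsilon\rceil$ leaves. Take $\rho=1-\epsilon$ and $k'=k$.

*Case $0<\beta<1$.* Fix $\rho\in(1,1/\beta)$ with $\rho\beta\ge1-\epsilon$, and let $d_0=(N/k)^{1-1/\rho}$. Since $1-1/\rho<1-\beta$, the average degree within $U$ exceeds $d_0$. The Janzer–Sudakov–Tomon theorem gives the required set, with $k'=\lceil k\lambda^B\rceil$. Also $\log(\rho/k'p)=(\beta+o(1))\lambda$, which gives (7).

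*Case $\beta=0$.* Here we use a counting argument in the spirit of [20]. Put

$$\theta=\log\frac{\lambda}{kp},\qquad a=\Big\lfloor(1-\epsilon)\frac\lambda\theta\Big\rfloor .$$

Then $\theta\to\infty$, $\theta=o(\lambda)$ and $\log(a/kp)=\theta-\log\theta+O(1)$.

Fewer than $\epsilon n$ nodes of $U$ have less than $\epsilon d/4$ neighbours in $U$, since otherwise they would form a set of density less than $p/2$. So at least $\epsilon n$ nodes have at least $h=\lceil\epsilon d/4\rceil$ neighbours in $U$. Note that $h\gg a$ and $h/K=\Theta(kp)$.

Let $R$ contain each node of $U$ independently with probability $1/K$. Each of these $\epsilon n$ nodes has at least $a$ neighbours in $R$ with probability at least

$$\binom haK^{-a}\Big(1-\frac1K\Big)^{h}\ge\Big(\frac{h}{aK}\Big)^ae^{-2h/K}\ge e^{-a\theta-o(\lambda)}\ge K^{-1+\epsilon/2}.$$

The expected number of nodes in $U\setminus R$ with at least $a$ neighbours in $R$ is therefore at least $\frac12\epsilon kK^{\epsilon/2}$. By Chernoff's bound, $\Pr(|R|>8k)\le e^{-8k}\le1/K$. That event contributes at most $n/K=k$ to the expectation.

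Hence some $R$ with $|R|\le8k$ has at least $8k/\epsilon$ such nodes. Let $C$ consist of $R$ and $\lceil8k/\epsilon\rceil$ of them. Then $e(C)\ge(1-\epsilon)a|C|$, and (7) holds with $\rho=(1-\epsilon)a$ and $k'=\lceil10k/\epsilon\rceil$. ∎

### C. Dense scales in random graphs

Counting all partitions with many internal edges gives too large a second moment. Instead, we assign each pair to one of its two endpoints, and require every node to supply an equal share of the excess edges.

**Proposition 2.** *At a dense scale, for every fixed $\epsilon>0$, the graph $\mathcal G(n,p)$ has $\mathcal S_k\ge(1-\epsilon)n\lambda$ with probability $1-e^{-\Omega(n\lambda)}$.*

*Proof.* Increasing $k$ by at most one and discarding fewer than $k$ nodes, we may assume that $k=2w+1$ and that $K$ is an integer. Split the nodes into classes $V_1,\dots,V_k$ of size $K$, indexed modulo $k$. Let $\Sigma$ be the set of labellings $\sigma$ by $\{1,\dots,K\}$ that are bijective on each class. Each $\sigma$ defines $K$ communities of size $k$, and $|\Sigma|=(K!)^k\ge(K/e)^n$.

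For $v\in V_i$, let $O_v(\sigma)$ consist of the $w$ nodes in $V_{i+1}\cup\dots\cup V_{i+w}$ with the same label as $v$. Let $X_v(\sigma)$ be the number of neighbours of $v$ in $O_v(\sigma)$. Then $\sum_vX_v(\sigma)$ is the number of internal edges. Variables belonging to different nodes $v$ depend on disjoint sets of pairs, even when the labellings differ.

Put $\tau=\sqrt{2\lambda wp(1-p)}$, which is $o(wp)$. Call $\sigma$ *good* if $X_v(\sigma)\ge wp+\tau$ for every $v$. By Kolmogorov's bounds, each of these conditions has probability $\pi=K^{-1+o(1)}$. Let $Y$ be the number of good labellings.

Fix $\eta>0$. For two labellings $\sigma$ and $\sigma'$, call $v$ *shared* if $|O_v(\sigma)\cap O_v(\sigma')|>\eta w$. If $v$ is not shared, then $X_v(\sigma)+X_v(\sigma')$ has variance at most $2(1+\eta)wp(1-p)$. By Bernstein's inequality, both conditions at $v$ then hold with probability at most

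$$K^{-2/(1+\eta)+o(1)}\le\pi^2K^{2\eta+o(1)}.$$

If $v$ is shared, this probability is at most $\pi=\pi^2K^{1+o(1)}$. Writing $b(\sigma,\sigma')$ for the number of shared nodes, we obtain

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le K^{(2\eta+o(1))n}\ \max_\sigma\frac1{|\Sigma|}\sum_{\sigma'\in\Sigma}K^{b(\sigma,\sigma')}.\tag{8}$$

We now count the $\sigma'$ with a given value of $b$. A shared node lies in an intersection of a $\sigma$-community and a $\sigma'$-community that has more than $\eta w$ nodes. Each $\sigma$-community contains at most $r=\lceil3/\eta\rceil$ such intersections. We can therefore specify $\sigma'$ as follows.

1. For each $\sigma$-community, list $r$ labels that include the $\sigma'$-labels of these intersections. There are $K^{rK}$ choices.
2. For each node, say whether it is shared and, if so, which entry of its list it takes. There are at most $(r+1)^n$ choices.
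3. Give the labels of the other nodes. There are at most $K^{n-b}$ choices.

The average in (8) is thus at most $(n+1)K^{rK}(e(r+1))^n$. This is $K^{o(n)}$, because both $k$ and $K$ diverge. Since $\eta$ is arbitrary, the Cauchy–Schwarz inequality gives $\Pr(Y>0)\ge e^{-o(n\lambda)}$.

Apply Lemma 1 to $Z=\max_\sigma\sum_v(X_v(\sigma)-wp)$, with $T=n\tau$ and $\nu=nwp(1-p)$. Here $I=(2+o(1))n\lambda$. With probability $1-e^{-\Omega(n\lambda)}$, some $\sigma$ has at least $nwp+(1-\delta)n\tau$ edges among its $nw$ internal pairs. By convexity and (6), its significance is at least $((1-\delta)^2-o(1))n\lambda$. ∎

### D. Dense scales in arbitrary graphs

A graph without a highly significant set has very evenly distributed edges. We use this evenness to grow a community block by block, following the incremental search of [14].

**Proposition 3.** *At a dense scale, for every fixed $\epsilon>0$ and large $n$, every graph on $n$ nodes contains a set $C$ with $|C|\ge k$ and $s(C)\ge(8/9-\epsilon)\lambda|C|$.*

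*Proof.* We may assume that $s(C)\le\lambda|C|$ whenever $|C|\ge k$. Write $x(C)=e(C)-pM_C$. For disjoint sets, write $x(X,Y)=e(X,Y)-p|X||Y|$, where $e(X,Y)$ counts the edges between them.

**Step 1: even distribution.** For $|C|\ge k$ we have $D(p_C\parallel p)\le2\lambda/(|C|-1)=o(p)$. By (4), first $p_C\le2p$, and then

$$|x(C)|\le2|C|^{3/2}\sqrt{p\lambda}.\tag{9}$$

Apply this to $x(X,Y)=x(X\cup Y)-x(X)-x(Y)$ for sets of size $j$, and average over $j$-element subsets of larger sets. For disjoint $X$ and $Y$ we obtain

$$\frac{|x(X,Y)|}{|X||Y|}\le10\sqrt{\frac{p\lambda}{j}}\qquad\text{if }|X|,|Y|\ge j\ge k.\tag{10}$$

Put $u=\lceil k\lambda\rceil$ and $\eta=10\sqrt{p/k}=o(p)$. Call $v\notin X$ *typical for $X$* if $|x(\{v\},X)|\le\eta|X|$. If $|X|\ge u$, then by (10) fewer than $2u$ nodes outside $X$ are atypical for $X$.

**Step 2: one block.** Put $b=2k$ and $\tau_y=\sqrt{2y\lambda bp(1-p)}$.

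*Claim. Fix $y,\delta\in(0,1)$. Let $U$ and $W$ be disjoint, with $|U|\ge kK^\delta$ and $|W|\ge kK^{y+3\delta}$. Let $B$ contain each node of $U$ independently with probability $\alpha=b/|U|$. Then whp at least $|W|K^{-y-2\delta}$ nodes $v\in W$ satisfy $x(\{v\},B)\ge(1-\delta)\tau_y$.*

Write $\tau=\tau_y$. Let $W'$ be the set of nodes of $W$ that are typical for $U$, so $|W'|\ge|W|/2$. Let $\xi_i$ indicate that $i\in B$, and let $A$ be the adjacency matrix. For $v\in W'$ define

$$h(v)=\sum_{i\in U}(\xi_i-\alpha)(A_{iv}-p).$$

Typicality shows that $h(v)$ differs from $x(\{v\},B)$ by at most $b\eta=o(\tau)$. It also shows that $h(v)$ has variance $(1+o(1))bp(1-p)$. By Kolmogorov's bounds, $\Pr(h(v)\ge\tau)=K^{-y+o(1)}$.

Let $\ell=\lceil|W|K^{-y-\delta}\rceil$. The number of $v\in W'$ with $h(v)\ge\tau$ is at most $|W|$ and has mean $|W|K^{-y+o(1)}$. It is therefore at least $\ell$ with probability at least $1/K$. So $\Pr(Z\ge\tau)\ge e^{-\lambda}$, where

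$$Z=\max_{Y\subseteq W',\,|Y|=\ell}\ \frac1\ell\sum_{v\in Y}h(v)=\max_Y\sum_{i\in U}(\xi_i-\alpha)f_Y(i),\qquad f_Y(i)=\frac{x(\{i\},Y)}{\ell}.$$

We next bound the variances of these sums. We have $|f_Y|\le1$. Since $\ell\ge u$, we also have $|f_Y(i)|\le\eta$ outside some set $Q\subseteq U$ of exactly $2u$ nodes. By (10),

$$\sum_{i\in Q}f_Y(i)^2\le\sum_{i\in Q}|f_Y(i)|\le\frac{e(Q,Y)}{\ell}+2up\le6up .$$

Each sum thus has variance at most $\nu=b\eta^2+6\alpha up=o(kp)$. Since $\tau^2=\Theta(\lambda kp)$ and $\tau\gg\lambda$, we get $\tau^2/(\nu+\tau)\gg\lambda$. By Lemma 1, whp $Z\ge(1-\delta/3)\tau$. Hence whp the $\ell$ largest values of $x(\{v\},B)$ over $W'$ have average at least $(1-\delta/2)\tau$.

Finally, let $\ell'=\lceil|W|K^{-y-2\delta}\rceil$, so that $k\le\ell'=o(\ell)$. Whp $|B|=(1+o(1))b\ge k$. By (10) with $j=k$, the $\ell'$ largest values then have average $O(\tau)$. They contribute only $o(\tau)$ to the average of the $\ell$ largest. So the $\ell'$-th largest value is at least $(1-\delta)\tau$, which proves the claim.

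**Step 3: many blocks.** Fix a large integer $r$. Put $\delta=1/(4r^2)$, and put $y_i=(1-1/r)/(i-1)$ for $2\le i\le r$. Start with disjoint pools $W_1,\dots,W_r$ of $\lfloor n/r\rfloor$ nodes each.

For $j=1,\dots,r$ in turn, draw a block $B_j$ from the current pool $W_j$ as in the claim. Replace each later pool $W_i$ by the nodes that the claim provides with $y=y_i$. Each step requires at most $r$ events, each of which holds whp. We can therefore choose $B_j$ to satisfy all of them, with $|B_j|=(1+o(1))b$.

Pool $i$ is reduced $i-1$ times, each time retaining a fraction at least $K^{-y_i-2\delta}$. Since

$$1-(i-1)(y_i+2\delta)\ge\frac1{2r}\ge4\delta,$$

the size conditions of the claim hold throughout.

For $j<i$ we now have $x(B_i,B_j)\ge(1-\delta)|B_i|\tau_{y_i}$. Let $C$ be the union of the blocks, so $|C|=(1+o(1))rb$. Using (9) inside each block, for large $n$,

$$x(C)\ge\big(1-O(1/r)\big)\,b^{3/2}\sqrt{2\lambda p(1-p)}\sum_{i=1}^r\sqrt{i-1}\;-\;3rb^{3/2}\sqrt{p\lambda}.$$

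The sum is at least $\frac23(r-1)^{3/2}$, so

$$x(C)\ge\big(1-O(r^{-1/2})\big)\,\frac23\,|C|^{3/2}\sqrt{2\lambda p(1-p)}.$$

By (9), $p_C-p=o(p)$. Hence (6) gives

$$s(C)=(1+o(1))\frac{x(C)^2}{p(1-p)|C|^2}\ge\Big(\frac89-O(r^{-1/2})\Big)\lambda|C| .$$

Taking $r$ large completes the proof. ∎

*Proof of Theorem 4.* At a dense scale, remove sets given by Proposition 3 until fewer than $\epsilon n$ nodes remain. While $N\ge\epsilon n$ nodes remain, $\log(N/k)=\lambda-O(1)$. So $\mathcal S_k\ge(8/9-O(\epsilon))n\lambda$.

At a sparse scale, either Proposition 1 applies, or some set of at least $\epsilon n\ge k$ nodes has density less than $p/2$. By (4), such a set alone has significance $\Omega(nd)\gg n\lambda$. In both cases $\mathcal S_k\ge(1-O(\epsilon))n\lambda$. Let $\epsilon\to0$. ∎

### E. Proof of Theorem 2

The graph $\mathcal G(n,p)$ has exactly $p\binom n2$ edges with probability at least $n^{-2}$, when that number is an integer. So statements that fail with probability $e^{-\Omega(n)}$ transfer to the uniform model. Passing to a subsequence, we may assume that $d$ diverges or converges.

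**Diverging degree.** Here $\kappa=o(n)$ whp [21], and (3) gives the upper bound. At a dense scale, Proposition 2 gives the lower bound. At a sparse scale, Chernoff's bound shows that the hypothesis of Proposition 1 fails with probability at most $2^ne^{-\Omega(nd)}$.

**Bounded degree, lower bound.** Fix $0<\epsilon<1$. A spanning forest has $n-\kappa$ edges. For a large constant $\Delta$, whp at most $\epsilon n$ edges meet nodes of degree greater than $\Delta$. Delete these from the forest, root each tree, and repeatedly cut off a minimal subtree with at least $1/\epsilon$ nodes. This deletes at most $\epsilon n$ further edges and leaves pieces with at most $1+\Delta/\epsilon$ nodes. Lemma 2 with $k'=O(k)$ gives

$$\mathcal S_k\ge(n-\kappa-2\epsilon n)\lambda-O(n).$$

**Bounded degree, upper bound.** There is $\delta>0$ such that whp $e(C)\le(1+\epsilon)|C|$ for all $|C|\le\delta n$. Indeed, in both models the expected number of violating sets of size $j$ is at most $(O(1)(j/n)^\epsilon)^j$, and these bounds sum to $o(1)$.

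By (3), communities larger than $\delta n$ contribute $O(n)$ in total. Any other community with at least $\max(k,2)$ nodes has $p_C\le8/k$. So (5) gives

$$s(C)\le e(C)(\lambda+O(1))+2pM_C ,$$

and the terms $2pM_C$ sum to $O(n)$.

Suppose there are $\kappa_0$ tree components, with $n_0$ nodes in total. They contain $n_0-\kappa_0$ edges. Applying the sparsity bound to the part of each small community outside them gives

$$\sum_Ce(C)\le n_0-\kappa_0+(1+\epsilon)(n-n_0)\le n-\kappa_0+\epsilon n .$$

Every other component has more than $1/\epsilon$ nodes or contains a cycle of length at most $1/\epsilon$. The expected number of such cycles is $O(1)$, so whp $\kappa-\kappa_0\le2\epsilon n$. Hence $\mathcal S_k\le(n-\kappa+3\epsilon n)\lambda+O(n)$. Let $\epsilon\to0$. ∎

### F. Proof of Theorem 3

For a set with $M$ pairs, write $g(j)=MD(j/M\parallel p)$. This function is convex, with its minimum at $Mp$. At integers it satisfies

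$$|g(j+1)-g(j)|\le1+\log M+\log(1/p)=O(\log n).\tag{11}$$

**The tail.** The upper bound is (3). For the lower bound, fix $\epsilon>0$ and a set $C$ of $\lceil nK^{-1/4}\rceil$ nodes. Then $k\le|C|=o(n)$, and $g(M_C)\ge M_C\log2\gg n\lambda$. By (2), some integer $j$ has $g(j)=O(\log n)$. By (11), some integer $j$ therefore has

$$g(j)=(z-1+2\epsilon)n\lambda+O(\log n).$$

By (2), the event $e(C)=j$ has probability $\exp(-(z-1+2\epsilon+o(1))n\lambda)$. Independently, Theorem 2 shows that the other nodes whp supply significance at least $(1-\epsilon)n\lambda$. Together these give $\mathcal S_k\ge zn\lambda$. Let $\epsilon\to0$.

**The variance.** By the Efron–Stein inequality [22, Theorem 3.1], the variance is at most the sum, over all pairs, of the expected squared decrease of $\mathcal S_k$ when that pair is resampled. We bound each decrease by that of a fixed optimal partition.

Consider one of its communities $C$, with $j$ edges and density $q$. Resampling lowers $s(C)$ only if it moves $j$ towards $M_Cp$. The probabilities of such a move, summed over the pairs in $C$, total at most $M_C\max(p,q)$.

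- If $|q-p|\ge p/2$, then (4) gives $s(C)\ge M_C\max(p,q)/18$. By (11), the community contributes $O(s(C)\log^2n)$.
- If $|q-p|<p/2$, convexity bounds each decrease by $|g'(j)|=O(|q-p|/p)$. The community contributes $O(M_C(q-p)^2/p)$, which is $O(s(C))$ by (4).

Summing over communities and using (3),

$$\operatorname{Var}\mathcal S_k=O(\log^2n)\,\mathbb E\mathcal S_k=O(n\lambda\log^2n).\qquad∎$$
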